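\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LMO}{\mathrm{LMO}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Squaring the Frank-Wolfe Rate on Strongly Convex Sets is Optimal for
Deterministic Norm-Free Methods under Error Bounds with $0<\theta\le 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Yang proved that the Frank-Wolfe (FW) method with line search minimizes a
smooth convex function over a strongly convex set at the rate
$O(t^{-1/(1-\theta)})$, where $\theta$ is the exponent of an error bound. The
assumptions may hold in any norm, and the method is told neither the norm nor any
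constant. We ask how far a guarantee of this kind can be improved. We give an affine
invariant, parameter-free method with the squared rate $O(t^{-2/(1-\theta)})$ for
every $\theta\in[0,1)$. For $\theta\in(0,1/2]$ we prove that, in high dimension, no
deterministic method that is not told the norm does better with $t$ linear
minimizations. This holds even for a known quadratic objective, and for sets whose
curvature and diameter do not degenerate as $t$ grows. If curvature times diameter is
at most $\theta/2$ and the error bound constant is not too small, the two bounds agree
for large $t$ up to a factor that depends only on $\theta$. For $\theta>1/2$, FW
itself converges superlinearly.
\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{eqn:opt}
\min_{x\in\Omega}f(x),
\end{align}
where $\Omega$ is a compact strongly convex subset of a finite-dimensional normed space
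$(\mathbf E,\|\cdot\|)$, of diameter at most $D$. The function $f$ is convex and
continuously differentiable on $\mathbf E$. It is $L$-smooth on $\Omega$, meaning that
\[
f(x)\le \ell_y(x)+\tfrac L2\|x-y\|^2\quad\text{for }x,y\in\Omega,\qquad
\text{where }\ \ell_y(x)=f(y)+\nabla f(y)^\top(x-y).
\]
A method receives a point $x_0\in\Omega$ and otherwise sees $\Omega$ only through a
linear minimization oracle $\LMO(u)\in\arg\min_{x\in\Omega}u^\top x$. We write $f_*$
for the optimal value, $\Omega_*$ for the set of minimizers and $\|\cdot\|_*$ for the
dual norm.

The FW method \citep{FW56} moves from $x_t$ toward $\LMO(\nabla f(x_t))$, and its
general rate is $O(1/t)$. \citet{GH15} obtained $O(1/t^2)$ when both $f$ and $\Omega$
are strongly convex. \citet{XY18} replaced strong convexity of $f$ by an error bound
with exponent $\theta$ and obtained $O(t^{-1/(1-\theta)})$. This was later extended to
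more general sets \citep{KdP21,P26a}. For FW itself, the rate is known to be tight at
$\theta=1/2$ \citep{H26}, and \citet{HRP26} give lower bounds on uniformly convex sets
that leave a gap when $\theta<1/2$. Other methods can be faster. \citet{ALLW18} reach
$O(1/t^2)$ without an error bound when the squared gauge of $\Omega$ is strongly convex.
Closest to our work, \citet{GL26} and \citet{P26b} showed that the optimal rate is
$t^{-4}$ for strongly convex objectives in a Euclidean norm that is known to the
method. The hard sets of the first paper shrink as $t$ grows. The second paper keeps
the diameter fixed and also covers randomized methods. \citet{GL26} propose lower bounds
in affine covariant terms as a direction for future work.

We use the same two conditions as \citet{XY18}.
\begin{definition}[H\"olderian error bound (HEB)]
Problem~\eqref{eqn:opt} satisfies HEB with exponent $\theta\in[0,1]$ and constant $c$ if
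$\dist(x,\Omega_*)\le c(f(x)-f_*)^\theta$ for all $x\in\Omega$, where distance is
measured in $\|\cdot\|$.
\end{definition}
\begin{definition}
The set $\Omega$ is $\alpha$-strongly convex if, for all $x,y\in\Omega$ and
$\gamma\in[0,1]$, it contains the ball with center $\gamma x+(1-\gamma)y$ and radius
$\frac\alpha2\gamma(1-\gamma)\|x-y\|^2$.
\end{definition}
Take $y=v=\LMO(u)$, minimize $u^\top(\cdot)$ over this ball, and let $\gamma\to0$. This
gives the standard inequality
\begin{align}\label{eqn:scal}
u^\top(x-v)\ge\tfrac\alpha2\|u\|_*\|x-v\|^2\qquad\text{for all }x\in\Omega .
\end{align}

The theorem of Xu and Yang gives more than adaptivity to $\theta$. FW with line search
never uses the norm, so one run obeys their bound for every norm in which the
assumptions hold. We study the methods that share this property.
\begin{definition}
A method is \emph{norm-free} if it is given no access to $\|\cdot\|$.
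\end{definition}
When $LD^2\le(cL/\alpha)^{1/(1-\theta)}$, the bound of Xu and Yang and the bound that we
prove for a norm-free method in Section~\ref{sec:up} are, up to factors depending on
$\theta<1$,
\[
\Big(\frac{cL}{\alpha t}\Big)^{\frac1{1-\theta}}\qquad\text{and}\qquad
\Big(\frac{cL}{\alpha t^2}\Big)^{\frac1{1-\theta}} .
\]
In Section~\ref{sec:low} we construct examples, of dimension proportional to $t$, which
show that the second bound is optimal among deterministic norm-free methods. They
require $0<\theta\le1/2$, $\alpha D\le\theta/2$, $c(LD^2)^\theta\ge128D$ and large $t$.
In particular, for such methods the rate $t^{-4}$ does not extend to any $\theta<1/2$.
Section~\ref{sec:sharp} explains why the lower bound stops at $\theta=1/2$.

\section{Adaptive Convergence at the Squared Rate}\label{sec:up}
The method runs in stages. A stage has a center $o\in\Omega$, and we put
$d=\dist(o,\Omega_*)$. For an affine function $\Lambda$ with gradient $u$, let
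\[
\Psi(\Lambda)=\min_{v\in\Omega,\ s\in[0,1]}\Big\{\Lambda\big(o+s(v-o)\big)+\frac{s^2}2\Big\}.
\]
One oracle call solves this problem:
\begin{align}\label{eqn:sub}
v=\LMO(u),\quad w=u^\top(o-v),\quad s=\min\{w,1\},\quad z=o+s(v-o),\quad
\Psi(\Lambda)=\Lambda(o)-sw+\frac{s^2}2 .
\end{align}

\begin{algorithm}[ht]
\caption{$\mathrm{Stage}(o,N)$}\label{alg:1}
\begin{algorithmic}
\STATE Compute $g=\nabla f(o)^\top(o-\LMO(\nabla f(o)))$, and return $o$ if $g=0$
\STATE Set $A=0$, $\Lambda=0$, $x=z=o$, $a=1/g$
\FOR{$N$ trials}
\STATE Set $A'=A+a$, $\ y=(Ax+az)/A'$, $\ \Lambda'=\Lambda+a\ell_y$
\STATE Compute $z'$ and $\Psi(\Lambda')$ from $\Lambda'$ by \eqref{eqn:sub}, and set
$x'=(Ax+az')/A'$
\IF{$A'f(x')\le\Psi(\Lambda')$}
\STATE Accept: $(A,\Lambda,x,z)\leftarrow(A',\Lambda',x',z')$ and $a\leftarrow2a$
\ELSE
\STATE Reject: $a\leftarrow a/2$
\ENDIF
\ENDFOR
\STATE Return the point with the least value of $f$ among $o$ and the accepted points $x'$
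\end{algorithmic}
\end{algorithm}

The full method is
\begin{align}\label{eqn:outer}
o_0=\LMO(\nabla f(x_0)),\qquad o_k=\mathrm{Stage}(o_{k-1},2^k)\quad(k\ge1).
\end{align}
It is affine invariant and has no parameters. It uses one gradient and at most two
function values per oracle call, all at points of $\Omega$. Throughout a stage,
\begin{align}\label{eqn:inv}
\Lambda\le Af\quad\text{and}\quad Af(x)\le\Psi(\Lambda).
\end{align}

\noindent{\bf Remark. }The invariant~\eqref{eqn:inv} is that of estimate sequences
\citep{N04}. Regularizing by a squared gauge at the cost of one linear minimization is
an idea of \citet{ALLW18}, and restarting under an error bound goes back to
\citet{NN85}; see also \citet{RdA20}. Here the gauge is centered at a point that may lie
on the boundary of $\Omega$. The main point is that \eqref{eqn:inv} forces the gradient
of $\Lambda$ to be large when $d$ is small, which makes the curvature of $\Omega$ usable.
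\medskip

The first lemma makes this precise. It takes the place of the lower bound on
$\|\nabla f\|_*$ in \citet{XY18}.
\begin{lemma}\label{lem:1}
If $A\ge0$ and $\Lambda\le Af$, then in the notation of~\eqref{eqn:sub},
\[
\Psi(\Lambda)\le Af_*+\tfrac12\qquad\text{and}\qquad
d\|u\|_*\ge\Psi(\Lambda)-Af_*+\tfrac12 sw .
\]
\end{lemma}
\begin{proof}
Let $x_*\in\Omega_*$ be nearest to $o$. The choice $(v,s)=(x_*,1)$ in the definition of
$\Psi$ gives the first claim. For the second,
$d\|u\|_*\ge\Lambda(o)-\Lambda(x_*)\ge\Psi(\Lambda)+sw-s^2/2-Af_*$, and $s\le w$.
\end{proof}

The second lemma says which trials are accepted.
\begin{lemma}\label{lem:2}
If $A=0$, a trial is accepted whenever $a\le1/(LD^2)$. If $H:=A(f(x)-f_*)>0$, a trial is
accepted whenever $20Ld\,a^2\le\alpha A\sqrt H$.
\end{lemma}
\begin{proof}
Let $u,v,w,s$ and $u',v',w',s'$ be the quantities~\eqref{eqn:sub} for $\Lambda$ and
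$\Lambda'$. Put $\delta=\Lambda(z')+s'^2/2-\Psi(\Lambda)$, so that
$\Psi(\Lambda')=\Psi(\Lambda)+a\ell_y(z')+\delta$. By convexity and~\eqref{eqn:inv},
$A'\ell_y(x')=A\ell_y(x)+a\ell_y(z')\le\Psi(\Lambda)+a\ell_y(z')$. Since
$x'-y=a(z'-z)/A'$, smoothness gives
\begin{align}\label{eqn:key}
A'f(x')-\Psi(\Lambda')\le\frac{La^2}{2A'}\|z'-z\|^2-\delta .
\end{align}
If $A=0$, then $A'=a$, $\delta=s'^2/2$ and $\|z'-z\|\le s'D$. The first claim follows.

Now let $H>0$ and $b=\sqrt{2H+s^2}$. By Lemma~\ref{lem:1},
\begin{align}\label{eqn:slope}
d\|u\|_*\ge H+sw/2\ge b^2/2 .
\end{align}
Let $\bar w=\max\{w,1\}$, so that $w=s\bar w$. Checking the cases $w\le1$ and $w>1$
separately gives $(s'^2/2-s'w)-(s^2/2-sw)\ge\bar w(s'-s)^2/2$. Hence
\[
\delta\ge\delta_1+\delta_2,\qquad\text{where}\quad
\delta_1=s'u^\top(v'-v)\ge0,\quad\delta_2=\tfrac12\bar w(s'-s)^2 .
\]
Assume for the moment that
\begin{align}\label{eqn:boot}
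\Psi(\Lambda')-A'f_*\ge-H .
\end{align}

\emph{Case $s'\le2b$.} We have $z'-z=s'(v'-v)+(s'-s)(v-o)$. Apply~\eqref{eqn:scal} to the
points $v'$ and $o$, and then use $s\le b$ and~\eqref{eqn:slope}:
\[
\|z'-z\|^2\le\frac{2(2s'\delta_1+4s\delta_2)}{\alpha\|u\|_*}
\le\frac{8b\delta}{\alpha\|u\|_*}\le\frac{16d\delta}{\alpha b}.
\]

\emph{Case $s'>2b$.} Here $s\le s'/2$, so $\delta\ge s'^2/8$. Also
$H\le s'^2/8\le s'w'/8$, so Lemma~\ref{lem:1} and~\eqref{eqn:boot} give
$d\|u'\|_*\ge\frac38s'w'$. By~\eqref{eqn:scal} and~\eqref{eqn:slope},
\[
\|z'-o\|^2\le\frac{2s'^2w'}{\alpha\|u'\|_*}\le\frac{16ds'}{3\alpha},\qquad
\|z-o\|^2\le\frac{2s^2w}{\alpha\|u\|_*}\le\frac{4ds}\alpha\le\frac{2ds'}\alpha .
\]
Thus $\|z'-z\|^2\le14ds'/\alpha\le112d\delta/(\alpha s')\le56d\delta/(\alpha b)$.

Since $b\ge\sqrt{2H}$, both cases give $\|z'-z\|^2\le40d\delta/(\alpha\sqrt H)$.
By~\eqref{eqn:key}, every weight $a$ in the stated range that
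satisfies~\eqref{eqn:boot} is accepted.

It remains to remove assumption~\eqref{eqn:boot}. Keep the state fixed, and regard the
left side of~\eqref{eqn:boot} as a function $\varphi(a)$ of the weight. It is continuous
and $\varphi(0)\ge H>0$. On the stated range, $\varphi(a)\ge-H$ implies acceptance, and
acceptance implies $\varphi(a)\ge A'(f(x')-f_*)\ge0$. So $\varphi$ takes no value in
$[-H,0)$ there. By the intermediate value theorem, \eqref{eqn:boot} holds on the whole
range.
\end{proof}

The third lemma bounds the error after one stage.
\begin{lemma}\label{lem:3}
If $f(o)-f_*\le LD^2/2$, the output $\hat x$ of $\mathrm{Stage}(o,N)$ satisfies
\[
f(\hat x)-f_*\le\max\Big\{\frac{132^2Ld}{\alpha N^2},\ 2^{-N/132}LD^2\Big\}.
\]
\end{lemma}
\begin{proof}
Multiplying $f$ by a positive constant rescales the weights and leaves all points
unchanged. So we may assume $f(\hat x)-f_*=1$, and then $LD^2\ge2$. Let
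$P=\max\{\sqrt{Ld/\alpha},\ \log_2(LD^2)\}\ge1$. We must show that $N\le132P$.

Convexity gives $g\ge f(o)-f_*\ge1$. Smoothness gives $f_*\le f(o)-g+LD^2/2$, so
$g\le LD^2$. By Lemma~\ref{lem:2}, $a\ge1/(2LD^2)\ge2^{-P-1}$ up to and including the
first accepted trial. After that trial $A\le H\le1/2$ by Lemma~\ref{lem:1}, and so
$A\in[2^{-P-1},1/2]$. Lemma~\ref{lem:2} then shows that a trial is accepted whenever
\[
a\le\bar a(A):=\min\{A,\ A^{3/4}/(5P)\}.
\]
We claim that $a\ge\bar a(A)/2$ at all times after the first acceptance. This holds after
a rejection, because the rejected weight exceeded $\bar a(A)$. After a weight $a$ is
accepted, the new weight is $2a$. If $a>A$, then $\bar a(A+a)\le2a$. If $a\le A$, then
$\bar a(A+a)\le2\bar a(A)\le4a$ by induction. The claim follows.

Consider an accepted trial other than the first. Either $A'\ge\frac32A$, which happens at
most $2P$ times, or $A^{3/4}/(10P)\le A'-A<A/2$. In the second case
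$A'^{1/4}-A^{1/4}\ge(A'-A)/(4A'^{3/4})\ge1/(60P)$, which happens at most $60P$ times. So
at most $63P$ trials are accepted. The initial weight is at most $1$, and the final
weight is at least $2^{-P-1}/(10P)\ge2^{-6P}$. Hence rejections outnumber acceptances by
at most $6P$, and $N\le132P$.
\end{proof}

We can now state the convergence rate.
\begin{thm}\label{thm:up}
Suppose that, in some norm, the convex function $f$ is $L$-smooth on $\Omega$, the set
$\Omega$ is $\alpha$-strongly convex with diameter at most $D$, and HEB holds with
$\theta\in[0,1)$ and constant $c$. Let $\hat x_t$ be the last point $o_k$ that
method~\eqref{eqn:outer} completes within $t\ge1$ oracle calls. Then
\[
f(\hat x_t)-f_*\le C_\theta\,
\frac{\max\{LD^2,\ (cL/\alpha)^{1/(1-\theta)}\}}{t^{2/(1-\theta)}},
\]
where $C_\theta$ depends only on $\theta$.
\end{thm}
\noindent{\bf Remark. }Accuracy $\epsilon$ therefore takes $O(\epsilon^{-(1-\theta)/2})$
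iterations, the square root of the bound of \citet{XY18}.
\begin{proof}
Let $h_k=f(o_k)-f_*$ and $\kappa=2/(1-\theta)$, and let $\Gamma$ be the maximum in the
statement. We have $h_k\le h_0\le\ell_{x_0}(o_0)-f_*+LD^2/2\le LD^2/2$, so
Lemma~\ref{lem:3} applies to every stage. Choose $K\ge1$ with
$K^{1-\theta}\ge132^2\,2^{\kappa\theta}$ and $K\ge\sup_{N\ge1}N^\kappa2^{-N/132}$.

We show by induction that $h_k\le K\Gamma N^{-\kappa}$, where $N=2^k$. This is clear for
$k=0$. For $k\ge1$, the second term in Lemma~\ref{lem:3} is at most $K\Gamma N^{-\kappa}$.
Since $d\le ch_{k-1}^\theta$ and $2+\kappa\theta=\kappa$, the first term is at most
\[
132^2\,\Gamma^{1-\theta}N^{-2}\big(K\Gamma(N/2)^{-\kappa}\big)^\theta\le K\Gamma N^{-\kappa}.
\]
Finally, computing $o_{k+1}$ takes at most $2^{k+3}$ calls in total. So the last completed
index $k$ has $2^k\ge t/8$, and we may take $C_\theta=8^\kappa K$.
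\end{proof}

\section{Examples Giving a Matching Lower Bound}\label{sec:low}
We start from the minimization of $\sum_ix_i^2$ over a simplex, where each oracle call
reveals one vertex \citep{J13,L13}. Following \citet{GL26}, we use increasing weights to
keep this property after the set is rounded. Following \citet{P26b}, we add a dimension to
make the diameter large. The new ingredient is the norm. One part of it brings neighboring
vertices close together, which allows much more rounding. The other part produces the
exponent $\theta$.

Fix $\theta\in(0,1/2]$ and integers $1\le m\le n$. Let $p=1/(1-\theta)$ and $q=1/\theta$,
and let $|\cdot|_p$ denote the $\ell_p$ norm. In this section, primes denote blocks:
$x\in\R^{3n}$ is written $(x',x'')\in\R^{2n}\times\R^n$, and $\R^{2n}$ is identified with
the first block. Define $B$ on $\R^{2n}$ by $Be_i=e_i-e_{i+1}$ for $i<2n$ and $Be_{2n}=0$.
The following are dual norms on $\R^{3n}$:
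\begin{align*}
\nu(x)^2&=\min_{v+Bw=x'}\big\{m^{2\theta}|v|_p^2+|w|_2^2/m\big\}+|x''|_2^2,\\
\nu_*(u)^2&=m^{-2\theta}|u'|_q^2+m|B^\top u'|_2^2+|u''|_2^2 .
\end{align*}
Let $\Delta=\mathrm{conv}\{e_1,\dots,e_n\}$ and $\rho=(m/(2n))^\theta$. Note that
$\rho\le1$ and $2n\rho^2\ge1$.

\begin{lemma}\label{lem:norm}
For all $x\in\R^{3n}$ and $y\in\Delta$:
\begin{itemize}
\item[(a)] $|x|_2^2/(5m)\le\nu(x)^2\le2n\rho^2|x|_2^2$;
\item[(b)] $|\sum_{i\le2n}x_i|\le\nu(x)/\rho$;
\item[(c)] $\nu(x)\le\nu(x-y)+2(m|x|_2^2)^\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The left inequality follows from $|v+Bw|_2\le|v|_p+2|w|_2$ and the Cauchy--Schwarz
inequality. For the right one, take $w=0$ and use $|x'|_p\le(2n)^{1/2-\theta}|x'|_2$.

(b) The vector $u=e_1+\dots+e_{2n}$ has $B^\top u'=0$, so $\nu_*(u)=1/\rho$.

(c) Let $x\ne0$ and $\tau=(m|x|_2^2)^\theta$. Choose $u$ with $\nu_*(u)=1$ and
$u^\top x=\nu(x)$. Form $\bar u$ from $u$ by clipping each entry of $u'$ to
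$[-\tau,\tau]$. Clipping increases neither the size of an entry nor the size of a
difference of entries, so $\nu_*(\bar u)\le1$. Hence
$\bar u^\top x=\bar u^\top(x-y)+\bar u^\top y\le\nu(x-y)+\tau$. Since $q\ge2$, we also have
$|u-\bar u|_2^2\le\tau^{2-q}|u'|_q^q\le\tau^{2-q}m=\tau^2/|x|_2^2$. Thus
$(u-\bar u)^\top x\le\tau$.
\end{proof}

Next we define the function that rounds the simplex. Define linear maps $M,R$ on
$\mathrm{span}\,\Delta$ by
\[
Me_i=\frac1m\sum_{j=0}^{m-1}e_{i+j},\qquad
Re_i=\sum_{j=0}^{m-1}\Big(1-\frac{j+1}m\Big)e_{i+j}\qquad(i\le n).
\]
Comparing coefficients gives $y=My+BRy$ on $\mathrm{span}\,\Delta$. Let
\[
\phi(y)=\frac12\Big(m^{2\theta}|My|_p^2+\frac{|Ry|_2^2}m\Big)+\frac3m\sum_{i=1}^n i\,y_i
\qquad(y\in\Delta).
\]
We call a function $F$ \emph{$\theta$-strongly convex} if
$F(\gamma x+(1-\gamma)\tilde x)\le\gamma F(x)+(1-\gamma)F(\tilde x)
-\frac\theta2\gamma(1-\gamma)\nu(x-\tilde x)^2$ on its domain, for all $\gamma\in[0,1]$.

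\begin{lemma}\label{lem:phi}
The functions $\frac12\nu^2$ and $\phi$ are $\theta$-strongly convex. For $y\in\Delta$ we
have $\nu(y)\le\sqrt2$, $\ 0\le\phi(y)\le4n/m$ and
$\partial_1\phi(y)<\dots<\partial_n\phi(y)$.
\end{lemma}
\begin{proof}
For $p\in(1,2]$, the function $\frac12|\cdot|_p^2$ is strongly convex with modulus $p-1$
with respect to $|\cdot|_p$ \citep{BCL94}. Here $p-1=p\theta\ge\theta$. For $\frac12\nu^2$,
apply this to optimal decompositions $(v,w)$ of two points, and note that their difference
is a decomposition of the difference of the points. For $\phi$, use the decompositions
$(My,Ry)$ in the same way.

On $\Delta$ we have $|My|_p\le m^{-\theta}$ and $|Ry|_2^2\le m$, since this holds at the
vertices. This gives the bounds on $\nu(y)$ and $\phi(y)$.

The entries of $My$ lie in $[0,1/m]$. So the gradient of $\frac12|\cdot|_p^2$ at $My$ has
entries $|My|_p^{2-p}(My)_j^{p-1}\in[0,m^{-2\theta}]$. The entries of $Ry$ lie in $[0,1]$.
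For $i<n$,
\[
M(e_{i+1}-e_i)=(e_{i+m}-e_i)/m,\qquad R(e_{i+1}-e_i)=Me_i-e_i .
\]
Each of the two squared norms in $\phi$ therefore contributes at least $-1/m$ to
$\partial_{i+1}\phi-\partial_i\phi$. The linear term contributes $3/m$.
\end{proof}

We can now define the instance. Let $r=\rho/4$ and $\beta=rm/(4n)$, so that
$\beta\phi\le r$ on $\Delta$. Let $Z\in[1,1/\beta]$. On $\mathbf E=\R^{3n}\times\R$ put
\begin{align*}
\|(x,\zeta)\|^2&=\nu(x)^2+\zeta^2,\qquad\qquad f(x,\zeta)=\tfrac12|x|_2^2+32m\zeta^2,\\
G(y,\xi,\zeta)&=\nu(\xi)+|\zeta-Z|+\beta\big(\phi(y)+\tfrac12\|(\xi,\zeta)\|^2\big),\\
\Omega&=\{(y+\xi,\zeta):\ y\in\Delta,\ \xi\in\R^{3n},\ G(y,\xi,\zeta)\le Z+r\}.
\end{align*}
We call such a triple $(y,\xi,\zeta)$ a \emph{witness} of the point $(y+\xi,\zeta)$. Every
witness satisfies $\nu(\xi)+|\zeta-Z|\le Z+r$, and hence
\begin{align}\label{eqn:wit}
\nu(\xi)\le r+\zeta\qquad\text{and}\qquad\|(\xi,\zeta)\|\le3Z .
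\end{align}
The set $\Omega$ is compact and convex, and it contains $\Delta\times\{0\}$. In particular,
$f_*\le1/(2n)$.

\begin{lemma}\label{lem:par}
The diameter of $\Omega$ lies in $[Z,6Z]$. The function $f$ is $L_0$-smooth, $\Omega$ is
$\alpha_0$-strongly convex, and HEB holds with exponent $\theta$ and constant $c_0$, where
\[
L_0=64m,\qquad
\alpha_0=\frac{\theta\beta}{10}=\frac\theta{80}\Big(\frac m{2n}\Big)^{1+\theta},\qquad
c_0=8m^\theta+12Z^{1-2\theta}L_0^{-\theta}.
\]
\end{lemma}
\begin{proof}
Smoothness follows from Lemma~\ref{lem:norm}(a). The set $\Omega$ contains $(e_1,0)$ and
$(e_1,Z)$, and it lies within distance $\sqrt2+Z+r\le3Z$ of $(0,Z)$. This bounds the
diameter.

\emph{Strong convexity.} Take two points of $\Omega$ at distance $l$, and average their
witnesses with weights $\gamma$ and $1-\gamma$. By Lemma~\ref{lem:phi} and the inequality
$\nu(x)^2+\nu(\tilde x)^2\ge\frac12\nu(x+\tilde x)^2$, the average $(y,\xi,\zeta)$ satisfies
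\[
G(y,\xi,\zeta)\le Z+r-\sigma,\qquad\text{where }\sigma=\tfrac14\theta\beta\gamma(1-\gamma)l^2 .
\]
Since $G\ge0$, we have $\sigma\le2Z$. Now move $(\xi,\zeta)$ by a vector of norm
$\delta\le\sigma/5$. By~\eqref{eqn:wit} and $\beta Z\le1$, this increases $G$ by at most
$\sqrt2\,\delta+\beta(3Z\delta+\delta^2/2)\le5\delta\le\sigma$. So $\Omega$ contains the ball
of radius $\sigma/5=\frac{\alpha_0}2\gamma(1-\gamma)l^2$ around the averaged point.

\emph{Error bound.} Let $(x_*,\zeta_*)$ be the minimizer, let $(x,\zeta)\in\Omega$, and put
$h=f(x,\zeta)-f_*$. Since $f$ is quadratic, first-order optimality gives
$h\ge f(x-x_*,\zeta-\zeta_*)$. If $h\le1/n$, Lemma~\ref{lem:norm}(a) yields
\[
\|(x-x_*,\zeta-\zeta_*)\|\le2\rho\sqrt{nh}\le2\rho(nh)^\theta\le2(mh)^\theta .
\]
If $h>1/n$, then $f(x,\zeta)\le\frac32h$. Hence $|x|_2^2\le3h$ and
$|\zeta|\le\min\{3Z,\sqrt{3h/L_0}\}\le3Z^{1-2\theta}(h/L_0)^\theta$. Also
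$r\le(mh)^\theta/4$. By Lemma~\ref{lem:norm}(c) and~\eqref{eqn:wit},
\[
\|(x,\zeta)\|\le r+2|\zeta|+2(3mh)^\theta
\le4(mh)^\theta+6Z^{1-2\theta}(h/L_0)^\theta=\tfrac12c_0h^\theta .
\]
The same bound holds for $(x_*,\zeta_*)$, because $f_*\le\frac32h$. The triangle inequality
completes the proof.
\end{proof}

The next lemma shows that an oracle call reveals one new coordinate, and that many
coordinates are needed. Let $V_k=\{x\in\R^{3n}:x_i=0\text{ for }k<i\le2n\}$.
\begin{lemma}\label{lem:chain}
(a) Let $k<n$, $u\in V_k$ and $(u,\eta)\ne0$. Then $u^\top x+\eta\zeta$ has a unique
minimizer $(x,\zeta)$ over $\Omega$. It satisfies $x\in V_{k+1}$, and $x''$ is a multiple
of $u''$.

(b) If $(x,\zeta)\in\Omega$ and $x\in V_k$ with $1\le k\le n/8$, then
$f(x,\zeta)-f_*\ge1/(2n)$.
\end{lemma}
\begin{proof}
(a) Uniqueness follows from~\eqref{eqn:scal}. Let $(y,\xi,\zeta)$ be a witness of the
minimizer. Suppose that $y_j>0$ for some $j>k+1$. Moving this mass to coordinate $k+1$ keeps
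$u^\top y$ and lowers $\phi$, by Lemma~\ref{lem:phi}. That would give a second minimizer, so
$y\in V_{k+1}$.

Next replace $\xi$ by $-\nu(\xi)\nabla\nu_*(u)$ if $u\neq0$, and by $0$ if $u=0$. This raises
neither $G$ nor $u^\top\xi$, so by uniqueness it leaves $\xi$ unchanged. Since $BB^\top$ is
tridiagonal, the formula for $\nu_*$ shows that $\nabla\nu_*(u)$ lies in $V_{k+1}$, and its
second block is a multiple of $u''$.

(b) If $\zeta>r$, then $f(x,\zeta)\ge2m\rho^2\ge1/n$. If $\zeta\le r$, a witness has
$\nu(\xi)\le\rho/2$ by~\eqref{eqn:wit}. Lemma~\ref{lem:norm}(b) then gives
$\sum_{i\le k}x_i=1+\sum_{i\le2n}\xi_i\ge\frac12$, so $f(x,\zeta)\ge1/(8k)\ge1/n$. In both
cases, subtract $f_*\le1/(2n)$.
\end{proof}

We are ready for the lower bound.
\begin{thm}\label{thm:low}
Let $\theta\in(0,1/2]$, and let $L,\alpha,c,D>0$ satisfy $\alpha D\le\theta/2$ and
$c(LD^2)^\theta\ge128D$. For every sufficiently large $T$, there are a convex quadratic $f$ on
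$\R^{24T+25}$ and a point $x_0$ with the following property. Take any deterministic norm-free
method that makes at most $T$ calls to the $\LMO$; it may know $f$ and all the constants. Then
there are a norm and a compact set $\Omega\ni x_0$ such that
\begin{itemize}
\item[(i)] $f$ is $L$-smooth, $\Omega$ is $\alpha$-strongly convex with diameter in $[D/6,D]$,
and HEB holds with exponent $\theta$ and constant $c$;
\item[(ii)] the output $\hat x$ of the method either lies outside $\Omega$ or satisfies
\[
f(\hat x)-f_*\ge\Big(\frac{\theta\,cL}{10^9\,\alpha T^2}\Big)^{\frac1{1-\theta}}.
\]
\end{itemize}
\end{thm}
\noindent{\bf Remark. }The two conditions on the constants imply
$cL/\alpha\ge cLD\ge(LD^2)^{1-\theta}$. So under these conditions Theorems~\ref{thm:up}
and~\ref{thm:low} agree up to a factor that depends only on $\theta$, and the optimal number of
oracle calls is $\Theta_\theta\big(\sqrt{cL/(\alpha\epsilon^{1-\theta})}\big)$ as
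$\epsilon\to0$. The hard instance depends on $T$, and its norm is not Euclidean when
$\theta<1/2$. We make no claim about randomized methods, or about methods that are given the
norm.
\begin{proof}
Let $n=8(T+1)$. We first match the constants and then hide the coordinates.

\emph{Constants.} In the instance above, multiply the norm by $\lambda=\alpha_0/\alpha$ and the
objective by $\mu=L\lambda^2/L_0$, and take $Z=D/(6\lambda)$. Then
$\beta Z=10\alpha D/(6\theta)\le1$. Provided that $m\le n$ and $Z\ge1$, Lemma~\ref{lem:par}
gives the smoothness, strong convexity and diameter in (i). It also gives HEB with constant
\[
\lambda\mu^{-\theta}c_0\le c_1(m)+12D^{1-2\theta}L^{-\theta}\le c_1(m)+\frac c2,
\qquad
c_1(m):=8\lambda\Big(\frac m\mu\Big)^\theta=8\Big(\frac{64m^2}L\Big)^\theta\lambda^{1-2\theta}.
\]
Since $\lambda$ is proportional to $(m/n)^{1+\theta}$, we have
$c_1(m)=Cn^{2\theta}(m/n)^\omega$, where $C$ is independent of $m$ and $n$, and
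$\omega=1+\theta-2\theta^2\in[1,9/8]$. For $m=1$ and large $n$ we have $\lambda\le D$, so
$c_1(1)\le64D^{1-2\theta}L^{-\theta}\le c/2$. Let $m$ be the largest integer with
$c_1(m)\le c/2$. Then $c_1(m)>c/6$, because $c_1(m+1)\le2^{9/8}c_1(m)$. Moreover $m/n\to0$ as
$n\to\infty$, because $\theta>0$. Hence $m\le n$ and $Z\ge1$ for large $T$, and (i) holds.

After scaling, the error in Lemma~\ref{lem:chain}(b) is $\epsilon=\mu/(2n)$. Substituting
$L=64m\mu/\lambda^2$ and $\alpha=\alpha_0/\lambda$ gives
\[
\frac{cL}{6\alpha}\le\frac{c_1(m)L}\alpha=\frac{512\,m^{1+\theta}\mu^{1-\theta}}{\alpha_0}
=\frac{40960}\theta\,(2n)^2\epsilon^{1-\theta}.
\]
Since $2n\le32T$, the number $\epsilon$ is at least the bound in (ii).

\emph{Hiding the coordinates.} We use the resisting oracle technique of \citet{NY83}. Transport
the set and the norm by the map $(x,\zeta)\mapsto(Qx,\zeta)$, where $Q$ is an orthogonal matrix
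with columns $Q_1,\dots,Q_{3n}$. This preserves $f$ and (i). Set $Q_1=e_1$ and $x_0=(e_1,0)$.
When the method makes its $k$-th query $(u_k,\eta_k)$, choose a unit vector $Q_{k+1}$ orthogonal
to $Q_1,\dots,Q_k$ and to $u_1,\dots,u_k$. The columns $Q_{k+2},\dots,Q_{2n}$ will also be
orthogonal to $u_k$, so $Q^\top u_k\in V_k$.

A zero query is answered by $x_0$. For any other query, Lemma~\ref{lem:chain}(a) shows that the
correct answer has the form
\[
\Big(\sum_{j\le k+1}b_jQ_j+b_0u_k^\perp,\ \zeta\Big),\qquad
u_k^\perp=u_k-\sum_{j\le k}(Q_j^\top u_k)Q_j .
\]
The untransported set is invariant under orthogonal maps of the block $x''$. So the numbers
$b_j$ and $\zeta$ are determined by $(Q_j^\top u_k)_{j\le k}$, $|u_k^\perp|_2$ and $\eta_k$.
The answer can therefore be given at once, and it remains correct for every later choice of
columns.

We may assume that the method makes exactly $T$ queries. Let its output be
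$\hat x=(\bar x,\bar\zeta)$. Extend the orthonormal system by $Q_{T+2},\dots,Q_{2n}$, all
orthogonal to $u_1,\dots,u_T$ and $\bar x$. This is possible because $2n+T+1\le3n$. Complete
$Q$ arbitrarily. Then $Q^\top\bar x\in V_{T+1}$ and $T+1=n/8$, so Lemma~\ref{lem:chain}(b)
gives (ii).
\end{proof}

\section{Exponents Larger than One Half}\label{sec:sharp}
\citet{XY18} also allow $\theta>1/2$, where they state a polynomial rate, or a linear rate if
$\theta=1$. Theorem~\ref{thm:low} has no analogue in this range, because FW is much faster than
those rates. The observation is in the spirit of \citet{D79}, who related the speed of FW to
growth conditions at the solution.
\begin{prop}
Let $f$ be convex and $L$-smooth on a strongly convex set $\Omega$, and let HEB hold with
$\theta\in(1/2,1]$. Let $h_t=f(x_t)-f_*$ along FW with exact line search. If
$8Lc^2h_t^{2\theta-1}\le1$, then $h_{t+1}\le8Lc^2h_t^{2\theta}$.
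\end{prop}
\begin{proof}
Suppose first that there are two minimizers. Their midpoint is interior to $\Omega$, so $f_*$
is the unconstrained minimum and $\nabla f=0$ on $\Omega_*$. Then $h=f-f_*$ satisfies
$h\le\frac L2c^2h^{2\theta}$ on $\Omega$, so it takes no small positive values. By continuity
$h=0$ on $\Omega$, and the claim is trivial.

So let the minimizer be unique and $h_t>0$. Put $v=\LMO(\nabla f(x_t))$ and
$x(\eta)=x_t+\eta(v-x_t)$. For $\eta\in[0,1]$,
\[
f(x(\eta))-f_*\le(1-\eta)h_t+\tfrac L2\|x(\eta)-x_t\|^2 .
\]
If $\|x(\eta)-x_t\|=4ch_t^\theta$ for some such $\eta$, the right side is at most $2h_t$. HEB
then gives $\|x(\eta)-x_t\|\le c(2h_t)^\theta+ch_t^\theta\le3ch_t^\theta$, a contradiction.
Hence $\|v-x_t\|<4ch_t^\theta$, and the choice $\eta=1$ proves the claim.
\end{proof}
Since $h_t=O(LD^2/t)$, this superlinear phase begins after a number of steps that depends only
on $L$, $c$, $D$ and $\theta$.

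\end{document}
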